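# An MM Algorithm with a Universal Convergence Rate for Ranking Scores Inference from Comparison Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking scores are commonly computed by fitting a generalized Bradley-Terry model with an MM algorithm. Vojnovic, Yun and Zhou proved that this algorithm, accelerated by a rescaling step, converges linearly. Their rate depends on the connectivity of the data, on the prior distribution, and exponentially on the range of the scores.

We give an MM algorithm whose rate depends on none of these. It applies to maximum likelihood and maximum a posteriori estimation in the Bradley-Terry, Rao-Kupper, Luce and Plackett-Luce models. From any starting point, every iteration removes at least $1/14$ of the optimality gap. An iteration takes nearly linear expected time in the length of the input, where a ranking of $k$ items has length $k$, and this cost does not grow as the gap shrinks. The algorithm uses a new surrogate function, whose approximate minimization we reduce to one linear system and one minimum-cost flow problem with small integer data. The latter is solved by a recent nearly linear time algorithm.

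For almost every Gamma prior, the scores themselves are obtained to high accuracy in nearly linear time, for every dataset. Conversely, any method with our guarantees computes maximum flow values in unit-capacity directed graphs in nearly linear time.

## 1. Introduction

Game results, consumer choices and ranked lists are routinely summarized by assigning a score to each item. The scores are usually parameter estimates in a model of the Bradley-Terry family, and they have to be computed iteratively. The standard iterations are cheap, but they slow down when the comparisons connect the items poorly or when the items differ widely in strength.

Our goal is an iteration that costs about as much as reading the data and reduces the error by a constant factor, whatever the data and the prior.

**Related work.** The classic iteration goes back to Zermelo (1929) and Ford (1957). Hunter (2004) extended it to generalized Bradley-Terry models as a majorize-minimization (MM) algorithm for maximum likelihood (ML) estimation. Caron and Doucet (2012) treated maximum a posteriori (MAP) estimation with Gamma$(\alpha,\beta)$ priors.

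Vojnovic, Yun and Zhou (2019) accelerated this algorithm by rescaling the parameters in each iteration. For paired comparisons and iterates in $[-\omega,\omega]^n$, their Corollary 4.2 shows that an iteration removes at least the fraction
$$
\frac{2(e^{-\omega}+e^{\omega})^{-2}a(\mathbf M)+2e^{-\omega}\beta}{(1+e^{2\omega})d(\mathbf M)+2e^{\omega}\beta} \tag{1.1}
$$
of the optimality gap. Here $d(\mathbf M)$ is the maximum degree and $a(\mathbf M)$ the algebraic connectivity of the matrix of comparison counts.

Qu et al. (2023) identified the MM algorithm with Sinkhorn's matrix scaling algorithm and proved a global linear rate. For doubly stochastic scaling, He (2026) bounded the number of Sinkhorn iterations in terms of the spectral gap at the optimum and the range of the logarithmic scaling factors. Newman (2023) proposed an empirically faster iteration, which Han, Lu and Xu (2026) analyzed locally. All these rates depend on a spectral quantity.

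The link with matrix scaling also makes other algorithms available. Let $L$ be the length of the input and $L'$ the number of nonzero entries of the associated matrix. Then $L'=O(L)$ for paired comparisons and choices, but a ranking of $k$ items contributes $\Theta(k^2)$ entries.

- The method of Cohen et al. (2017) takes time $\tilde O(L'(1+\omega)\log^2(1/\epsilon))$; see also Allen-Zhu et al. (2017).
- The method of Chen et al. (2025) takes time $(L')^{1+o(1)}$ when the data and $1/\epsilon$ are quasi-polynomially bounded.
- The recent preprint arXiv:2612.21496 solves minimum-cost flow with linear costs and polynomially bounded integer data in nearly linear time.

We use the last result as a subroutine. For paired comparisons and choices at inverse-polynomial accuracy in the objective, nearly linear time can also be obtained by combining it with classical scaling methods for convex costs (Hochbaum and Shanthikumar 1990; Ahuja, Hochbaum and Orlin 2003). We do not claim that special case as new.

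**Summary of our contributions.** Our main result, Theorem 4.1, replaces (1.1) by $1/7$ for the Bradley-Terry, Rao-Kupper and Luce models, and by $1/14$ for the Plackett-Luce model. No assumption is made on the iterates. For both ML and MAP estimation, the gap shrinks by a factor $\epsilon$ within
$$
T=\lceil 14\log(1/\epsilon)\rceil
$$
iterations. If the input numbers have polynomially many digits, the expected total number of operations is
$$
L\log^{O(1)}(L)\,\log(1/\epsilon).
$$

This goes beyond the matrix scaling and flow bounds in two ways. First, the cost is nearly linear in $L$ rather than $L'$. For a bounded number of full rankings of $n$ items, the bound that is free of $\omega$ drops from quadratic to nearly linear in $n$. Second, the flow problem has $O(\log L)$-bit data however small the gap is, so the total cost is linear in $\log(1/\epsilon)$ at every accuracy.

Theorem 4.2 turns this into a guarantee on every individual score for almost every prior. Theorem 4.3 shows that a flow computation is implicit in any algorithm with these guarantees.

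Several ingredients are borrowed. Splitting an exponential by convexity is the device of Darroch and Ratcliff (1972) and De Pierro (1995). Solving a residual problem to a constant factor is iterative refinement, as in Adil et al. (2019). Estimating a flow problem on a maximum spanning tree (Sherman 2013) and contracting heavy arcs (Orlin 1993) are familiar in network optimization. Bounding the gaps between consecutive sorted scores is a standard argument in matrix scaling.

**Organization of the paper.** Section 2 defines the estimation problems and states the subroutines. Section 3 gives the general convergence theorems, and Section 4 the algorithm and its guarantees. Section 5 discusses an extension and the limitations. The proofs are in Section 6.

## 2. Problem formulation

There are $n\ge2$ items with scores $w\in\mathbb R^n$. All our objectives have the form
$$
f(w)=\sum_s c_s\Big(\log\sum_{j=1}^n a_{sj}e^{w_j}-w_{i_s}\Big). \tag{2.1}
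$$
Term $s$ has a weight $c_s>0$, a winner $i_s$, and coefficients $a_{sj}\in\{0\}\cup[1,\vartheta]$ with $a_{si_s}=1$. It *involves* item $j$ if $a_{sj}>0$. The function $f$ is convex, nonnegative, and unchanged by adding a constant to all scores. We write $f^*=\inf f$, $C=\sum_sc_s$ and $c_{\min}=\min_sc_s$.

**Maximum likelihood estimation.** Up to an additive constant, the negative log-likelihood of each model is of the form (2.1), with the observation counts as weights.

- *Bradley-Terry.* A win of $i$ over $j$ contributes $\log(e^{w_i}+e^{w_j})-w_i$.
- *Rao-Kupper*, with a fixed tie parameter $\vartheta$. A win of $i$ over $j$ contributes $\log(e^{w_i}+\vartheta e^{w_j})-w_i$. A tie contributes this term and the one with $i$ and $j$ exchanged.
- *Luce.* A choice of $i$ from a set $S$ contributes $\log\sum_{j\in S}e^{w_j}-w_i$.
- *Plackett-Luce.* A ranking $(i_1,\dots,i_k)$ contributes a choice of $i_r$ from $\{i_r,\dots,i_k\}$ for each $r<k$.

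Outside the Rao-Kupper model we put $\vartheta=1$. The *input length* $L$ is $n$ plus the sum, over distinct observations, of the number of items in the observation.

For ML estimation we assume the usual condition for the estimate to exist and be unique up to a shift (Ford 1957; Hunter 2004):

**(S)** For every nonempty proper subset $S$ of the items, some term has its winner in $S$ and involves an item outside $S$.

**MAP estimation problem.** Let $\ell$ be the log-likelihood, and let $\alpha>1$ and $\beta>0$. The log-posterior is
$$
\rho(w)=\ell(w)+\sum_i\big((\alpha-1)w_i-\beta e^{w_i}\big).
$$
On a line $w+t\mathbf 1$, it is maximized at the point satisfying
$$
\sum_ie^{w_i}=n(\alpha-1)/\beta. \tag{2.2}
$$
This is the rescaling of Vojnovic, Yun and Zhou. Substituting it gives
$$
\min_t\,\big(-\rho(w+t\mathbf 1)\big)=-\ell(w)+(\alpha-1)\sum_i\Big(\log\sum_je^{w_j}-w_i\Big)+\text{const}.
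$$
For MAP estimation, we let $f$ consist of the likelihood terms and these $n$ further terms of weight $\alpha-1$. Then (S) holds for every dataset. At points satisfying (2.2), we have $\max\rho-\rho(w)=f(w)-f^*$.

**MM algorithms.** An MM algorithm decreases a surrogate function that majorizes $f$ and agrees with it at the current point. A step $w\mapsto w'$ is a *$\gamma$-improvement* if
$$
f(w')-f^*\le(1-\gamma)(f(w)-f^*).
$$
We count real arithmetic operations, comparisons, exponentials and logarithms at unit cost. A classic MM iteration then costs $O(L)$.

**Background on network algorithms.** We use three known results.

**(B1)** Let $A$ be a positive definite, symmetric, diagonally dominant matrix with $m$ nonzero entries, let $b$ be a vector, and let $0<\zeta\le1/2$. In expected time $m\log^{O(1)}(m)\log(1/\zeta)$, one can compute $x$ such that $\|x-A^{-1}b\|_A\le\zeta\|A^{-1}b\|_A$ with probability at least $1/2$ (Kelner et al. 2013).

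**(B2)** An exact minimum-cost flow in a directed graph with $N$ vertices, $m$ arcs and integer data bounded by $N^{O(1)}$ can be computed in expected time $(m+N)\log^{O(1)}N$ (arXiv:2612.21496).

**(B3)** Within the same bound, one can compute single-source distances for polynomially bounded integer lengths of either sign, if there is no negative cycle (Bernstein, Nanongkai and Wulff-Nilsen 2022).

## 3. Convergence rates

We first treat any objective that can be evaluated by a shallow network of sums. We then give small networks for the four models.

### 3.1 General convergence theorems

A *summation network* is a directed acyclic graph whose sinks are the items. Each arc $e$ has a coefficient $a_e>0$, and each internal node $v$ has a weight $c_v\ge0$. Every internal node must be reachable from a node of positive weight, possibly itself. The *depth* $h$ is the largest number of arcs on a directed path.

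Define $Z_i(w)=e^{w_i}$ for items and
$$
Z_v(w)=\sum_{e=(v,v')}a_eZ_{v'}(w)
$$
for internal nodes. The network *represents* $f$ if
$$
f(w)=\sum_{v\text{ internal}}c_v\log Z_v(w)-\sum_ib_iw_i,\qquad \sum_ib_i=\sum_vc_v .
$$

Fix a point $w$. For each arc $e=(v,v')$, in topological order, put
$$
p_e=\frac{a_eZ_{v'}(w)}{Z_v(w)},\qquad F_e=p_e\Big(c_v+\sum_{e'\text{ into }v}F_{e'}\Big)>0.
$$
Let $g_i=\sum_{e\text{ into }i}F_e-b_i$ for items and $g_v=0$ for internal nodes. Then $g^\top\mathbf 1=0$. All these quantities are computed in two passes over the network.

For a vector $z$ indexed by all nodes, write $\Delta_ez=z_{v'}-z_v$, and let $z_{[n]}$ be its restriction to the items. Define
$$
G(z)=g^\top z+\sum_eF_e\,\xi(\Delta_ez),\qquad \xi(x)=e^x-1-x. \tag{3.1}
$$

**Theorem 3.1 (surrogate function).** *Suppose a network of depth $h$ represents $f$.*

1. *For every $z$, we have $f(w+z_{[n]}/h)\le f(w)+G(z)/h$, with equality at $z=0$.*
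2. *For every $w'$, there is $z$ with $\|z\|_\infty\le\|w'-w\|_\infty$ and $G(z)=f(w')-f(w)$.*

For $h=1$, fixing the internal coordinates of $z$ at zero gives the classic MM surrogate. Here each internal node is free to rescale its own sum. The theorem shows that the whole loss from using the surrogate is then a factor $h$.

The next theorem minimizes $G$ to within a constant factor. It places no bound on $g$ or on the ratios of the $F_e$.

**Theorem 3.2 (minimization step).** *Consider a weakly connected directed graph with at most $m$ nodes and at most $m$ arcs, $m\ge2$. Let $F_e>0$, $g^\top\mathbf 1=0$ and $R\ge1$. There is a randomized algorithm that always returns $z$ with*
$$
G(z)\le\tfrac17\min_{\|u\|_\infty\le R}G(u).
$$
*It approximately solves one diagonally dominant linear system, and it solves one minimum-cost flow problem with $O(m\log(mR))$ arcs and integer data bounded by $(mR)^{O(1)}$. If $R\le m^{O(1)}$, its expected cost is $m\log^{O(1)}m$.*

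**Corollary 3.1.** *Suppose the network is weakly connected and $f$ has a minimizer within $\ell_\infty$ distance $R$ of $w$. If $z$ is given by Theorem 3.2, then $w\mapsto w+z_{[n]}/h$ is a $1/(7h)$-improvement.*

*Proof.* Part 2 of Theorem 3.1 and Theorem 3.2 give $G(z)\le-(f(w)-f^*)/7$. Now apply part 1. ∎

### 3.2 Generalized Bradley-Terry models

**Lemma 3.1.** *For both ML and MAP estimation, $f$ is represented by a network of depth $1$ and size $O(L)$ in the Bradley-Terry, Rao-Kupper and Luce models. In the Plackett-Luce model, it is represented by a network of depth at most $2$ and size $O(L\log L)$. The networks can be built in time proportional to these sizes, and they are weakly connected under* (S).

The usual recursion for the partial sums of a ranking has depth of order $k$, and summing each one directly needs order $k^2$ arcs. The lemma avoids both costs by using dyadic blocks.

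## 4. Accelerated ML and MAP inference

### 4.1 Convergence rate for the four models

To apply Corollary 3.1, we need to keep the iterates within a known distance of a minimizer. Let
$$
K=\log(n\vartheta C/c_{\min}).
$$
Under (S) there are at least two terms, so $K>1$.

Define $\Pi(w)$ as follows. Sort the scores, and reduce to $K$ every gap between consecutive scores that exceeds $K$, keeping the other gaps. Then shift all scores so that they sum to zero for ML estimation, or satisfy (2.2) for MAP estimation.

**Lemma 4.1.** *Under* (S), *we have $f(\Pi(w))\le f(w)$ for every $w$, and $f$ has a minimizer within $\ell_\infty$ distance $nK$ of $\Pi(w)$.*

**Algorithm 1 (Network MM algorithm).** Build the network of Lemma 3.1, and set $w^{(0)}=\Pi(w)$ for an arbitrary $w$. For $t=0,1,\dots$:

1. Compute $F$ and $g$ at $w^{(t)}$.
2. Compute $z$ by Theorem 3.2 with $R=nK$.
3. Set $w^{(t+1)}=\Pi(w^{(t)}+z_{[n]}/h)$.

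**Theorem 4.1 (universal rate).** *Consider ML estimation under* (S), *or MAP estimation with any data, any $\alpha>1$ and any $\beta>0$. From any starting point, every iteration of Algorithm 1 is*

- *a $1/7$-improvement in the Bradley-Terry, Rao-Kupper and Luce models, and*
- *a $1/14$-improvement in the Plackett-Luce model.*

*If $K\le L^{O(1)}$, every iteration takes $L\log^{O(1)}L$ operations in expectation.*

*Proof.* By Lemmas 3.1 and 4.1, Corollary 3.1 applies at every iterate, and $\Pi$ does not increase $f$. Steps 1 and 3 cost $O(L\log L)$. The cost of step 2 follows from Theorem 3.2 with $m=\Theta(L\log L)$. ∎

The condition on $K$ concerns only the cost. It holds, for example, if the counts, $\vartheta$, $\alpha$ and $1/(\alpha-1)$ are at most $e^L$. The rate parameter $\beta$ is unrestricted.

### 4.2 Accuracy of the ranking scores

A small optimality gap need not mean accurate scores, because the curvature of the objective can be exponentially small in their range. With integer counts, this can happen only when a small multiple of $\alpha$ is very close to an integer. Let
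$$
\tau=\min_{1\le k\le n}\operatorname{dist}\big(k(\alpha-1),\mathbb Z\big).
$$

**Theorem 4.2.** *Consider MAP estimation in any of the four models, with integer counts and $\tau>0$. Let $w^*$ be the estimate and let $0<\delta\le1/8$. Started from $w=0$, Algorithm 1 satisfies $\|w^{(t)}-w^*\|_\infty\le\delta$ for all*
$$
t>14\log\frac{8nC\log(n\vartheta)}{\tau\delta^2}.
$$

If $\alpha-1\le1/(2n)$, then $\tau=\alpha-1$. If $\alpha$ is rational with reduced denominator $r>n$, then $\tau\ge1/r$. For almost every $\alpha$, the Borel-Cantelli lemma gives $\tau\ge c_\alpha n^{-2}$ for all $n$, with $c_\alpha>0$. For such a prior and polynomially bounded counts and $\vartheta$, all scores are computed to within $\delta$ in expected time $L\log^{O(1)}(L)\log(1/\delta)$, whatever the outcomes of the comparisons.

### 4.3 Necessity of a flow computation

**Theorem 4.3.** *Given a directed graph with $m$ unit-capacity arcs and two terminals, one can construct in linear time Bradley-Terry data satisfying* (S), *with $L=O(m)$ and $C=O(m^2)$, that has the following property. The maximum flow value can be read off in constant time from any $w$ with $f(w)-f^*\le1/(200m)$.*

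Hence $O(\log m)$ iterations of any method with a constant improvement factor, started at zero, determine the maximum flow value. An iteration as cheap as that of Theorem 4.1 therefore yields a nearly linear time algorithm for this flow problem.

## 5. Further discussion

The argument needs only the form (2.1) and a small shallow network. For example, suppose each observation lists the best $k$ of all $n$ items under the Plackett-Luce model. The unlisted items form at most $k+1$ intervals of $\{1,\dots,n\}$, and hence $O(k\log n)$ dyadic blocks, which all observations can share. Adding one node per observation for the sum over its unlisted items gives a network of depth at most $3$. Theorem 4.1 then holds with the constant $1/21$, and with $L$ counting only $n$ and the listed items.

The rates do not depend on which exact flow algorithm is used. Replacing (B2) by the deterministic algorithm of van den Brand et al. (2023) gives iterations of cost $L^{1+o(1)}$.

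There are three limitations. Algorithm 1 uses the individual comparisons, so it is not a gradient-oracle method. Its polylogarithmic factors may be large, and we report no experiments. Finally, Theorem 4.2 does not cover ML estimation or priors with $\tau=0$, where our guarantee concerns the objective value.

## 6. Proofs

### 6.1 Proof of Theorem 3.1

At an internal node $v$, the outflow of $F$ exceeds the inflow by $c_v$. At item $i$, the inflow is $g_i+b_i$. Hence
$$
\sum_eF_e\Delta_ez=\sum_i(g_i+b_i)z_i-\sum_vc_vz_v,
$$
and (3.1) becomes
$$
G(z)=\sum_vc_vz_v-\sum_ib_iz_i+\sum_eF_e\big(e^{\Delta_ez}-1\big). \tag{6.1}
$$

*Part 1.* Start a random walk at $v$, follow arcs with probabilities $p_e$, and stop at an item $I$. Let $W$ be the set of arcs used, and let $\mathbb E_v$ denote expectation. Induction over the network gives
$$
F_e=\sum_vc_v\Pr{}_v[e\in W],\qquad
\frac{Z_v(w+x)}{Z_v(w)}=\mathbb E_v\,e^{x_I}\quad(x\in\mathbb R^n).
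$$
We have $z_I=z_v+\sum_{e\in W}\Delta_ez$ and $|W|\le h$. Pad this sum with zeros to $h$ terms. Convexity of the exponential gives
$$
\exp\Big(\frac1h\sum_{e\in W}\Delta_ez\Big)-1\le\frac1h\sum_{e\in W}\big(e^{\Delta_ez}-1\big).
$$
Together with $\log y\le y-1$, this yields
$$
\log\frac{Z_v(w+z_{[n]}/h)}{Z_v(w)}\le\frac{z_v}h+\frac1h\,\mathbb E_v\sum_{e\in W}\big(e^{\Delta_ez}-1\big).
$$
Multiply by $c_v$, sum over $v$, and subtract $\sum_ib_iz_i/h$. By (6.1), the right-hand side becomes $G(z)/h$.

*Part 2.* Let $z_v=\log(Z_v(w')/Z_v(w))$ at every node. Each $Z_v$ is a nonnegative combination of the $e^{w_i}$, so $|z_v|\le\|w'-w\|_\infty$. At an internal node $v$,
$$
\sum_{e=(v,v')}p_ee^{\Delta_ez}=\sum_{e=(v,v')}\frac{a_eZ_{v'}(w')}{Z_v(w')}=1=\sum_{e=(v,v')}p_e .
$$
The last sum in (6.1) therefore vanishes. What remains is $f(w')-f(w)$. ∎

### 6.2 Proof of Theorem 3.2

We use the following elementary facts:
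$$
\xi(x)\ge\tfrac13\min\{x^2,|x|\},\qquad \xi(x)\le x^2\quad\text{for }|x|\le1, \tag{6.2}
$$
$$
\xi(x)-2\xi(x/2)=(e^{x/2}-1)^2\ge\tfrac17\min\{x^2,1\}, \tag{6.3}
$$
$$
\xi(x)\le2(e^{x/2}-1)^2\quad\text{for }x\ge0. \tag{6.4}
$$
The function $\xi(x)/x^2=\int_0^1(1-t)e^{tx}\,dt$ is increasing, with values $1/e$ at $-1$ and $e-2$ at $1$. This and convexity give (6.2). Monotonicity also gives $\xi(x)\ge4\xi(x/2)$ for $x\ge0$, which is (6.4). The inequality in (6.3) follows from $|e^{x/2}-1|\ge(1-e^{-1/2})\min\{|x|,1\}$.

Let $u$ minimize $G$ over $\|u\|_\infty\le R$. We split $u$ into a very small vector and a vector that is constant across heavy arcs, and compute one candidate to compete with each.

**Step 1: normalization.** Compute a spanning tree $\mathcal T$ of maximum $F$-weight, ignoring directions. For $e\in\mathcal T$, let $S_e$ be the component of $\mathcal T-e$ containing the head of $e$, and put $y_e=\sum_{v\in S_e}g_v$. Put $y_e=0$ for the other arcs.

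The vector $z-\sum_{e\in\mathcal T}(\Delta_ez)\mathbf 1_{S_e}$ is constant, and $g^\top\mathbf 1=0$. Hence
$$
G(z)=\sum_e\big(y_e\Delta_ez+F_e\xi(\Delta_ez)\big). \tag{6.5}
$$
Let $\Gamma=\max_e\min\{|y_e|,y_e^2/F_e\}$. If $\Gamma=0$, then $G\ge0$ and we return $0$. Otherwise divide $g$, $y$ and $F$ by $\Gamma$. This rescales $G$ and makes $\Gamma=1$, so that $|y_e|\le\max\{1,\sqrt{F_e}\}$ for every arc.

Put $D=-G(u)$. We claim that
$$
\frac1{4m}\le D\le2mR. \tag{6.6}
$$
An arc $e$ attaining $\Gamma$ lies in $\mathcal T$ and has $|y_e|\ge1$ and $y_e^2\ge F_e$. By maximality of $\mathcal T$, every arc crossing $S_e$ has weight at most $F_e$. For $z=-\mathbf 1_{S_e}/(2my_e)$, inequality (6.2) gives
$$
G(z)\le-\frac1{2m}+\frac{mF_e}{4m^2y_e^2}\le-\frac1{4m}.
$$
For $|x|\le2R$, we have $\xi(x)\ge x^2/(6R)$, and so
$$
y_ex+F_e\xi(x)\ge-\min\Big\{2R|y_e|,\ \frac{3Ry_e^2}{2F_e}\Big\}\ge-2R.
$$
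Summing over arcs proves (6.6).

Set $q=\lceil100mR\rceil$, so that $25/q\le D\le q/50$. Call an arc *heavy* if $F_e>q^7$, and *light* otherwise.

**Step 2: splitting the minimizer.** Since $G(u/2)\ge-D$, the identity in (6.3) gives
$$
\sum_eF_e\big(e^{\Delta_eu/2}-1\big)^2=G(u)-2G(u/2)\le D. \tag{6.7}
$$
As $7D<q$, it follows from (6.3) that $|\Delta_eu|\le q^{-3}$ on every heavy arc.

Let $J\subset\mathbb R$ be the union, over heavy arcs $(v,v')$, of the intervals with endpoints $u_v$ and $u_{v'}$. Its Lebesgue measure $|J|$ is at most $mq^{-3}$. Define
$$
u^{(1)}_v=|J\cap(-\infty,u_v]|,\qquad u^{(2)}=u-u^{(1)}.
$$
Then $\|u^{(1)}\|_\infty\le mq^{-3}$, and $\Delta_eu^{(2)}=0$ on heavy arcs.

Both $u^{(1)}_v$ and $u^{(2)}_v$ are nondecreasing functions of $u_v$. So on each arc, the differences $x_1=\Delta_eu^{(1)}$ and $x_2=\Delta_eu^{(2)}$ satisfy $x_1x_2\ge0$, and
$$
\xi(x_1+x_2)-\xi(x_1)-\xi(x_2)=(e^{x_1}-1)(e^{x_2}-1)\ge0.
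$$
Therefore
$$
G(u^{(1)})+G(u^{(2)})\le-D. \tag{6.8}
$$
We also have $|\Delta_eu^{(2)}|\le|\Delta_eu|\le2R$. By (6.4) and (6.7),
$$
F_e\,\xi(\Delta_eu^{(2)})\le F_e\,\xi(\Delta_eu)\le2D\le q\qquad\text{whenever }\Delta_eu^{(2)}>0. \tag{6.9}
$$

**Step 3: the first candidate.** Define $A$ and $Q$ by
$$
z^\top Az=\sum_eF_e(\Delta_ez)^2+q\|z\|_2^2,\qquad Q(z)=g^\top z+z^\top Az.
$$
We compute $z^{(1)}$ with $Q(z^{(1)})\le\frac34\min Q$.

Let $A_{\mathcal T}$ be defined like $A$, using only tree arcs. The endpoints of any arc are joined by a tree path of at most $m$ arcs, none of smaller weight. The Cauchy-Schwarz inequality then gives $A_{\mathcal T}\preceq A\preceq m^2A_{\mathcal T}$.

Apply (B1) to $Az=-g/2$ with $\zeta=1/(2m)$, and let $r=Az+g/2$. Accept $z$ if
$$
r^\top A_{\mathcal T}^{-1}r\le-Q(z)/3,
$$
and repeat otherwise. The test takes linear time by eliminating leaves. Since $Q(z)-\min Q=r^\top A^{-1}r\le r^\top A_{\mathcal T}^{-1}r$, an accepted vector has the required property.

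When (B1) succeeds, the left side of the test is at most $|\min Q|/4$, and the right side is at least $(1-\zeta^2)|\min Q|/3$. The test then passes, so the expected number of calls is at most two.

We claim that $\|z^{(1)}\|_\infty\le1/2$. Otherwise, scale $z^{(1)}$ down to a vector $z'$ with $\|z'\|_\infty=1/2$. Convexity gives $Q(z')\le0$. By (6.2), $G(z')\le Q(z')-q/4<-D$, contradicting the definition of $D$.

Using (6.2) twice more, we obtain
$$
G(z^{(1)})\le Q(z^{(1)})\le\tfrac34Q(u^{(1)}/3)\le\tfrac14G(u^{(1)})+\tfrac1{12}m^3q^{-5}\le\tfrac14G(u^{(1)})+q^{-2}. \tag{6.10}
$$

**Step 4: the second candidate.** Let $\eta=q^{-5}$. Let $B$ be the least number of the form $2^j\eta$ that is at least $R$, so $B<2R$. The *breakpoints* are $0,\pm\eta,\pm2\eta,\pm4\eta,\dots,\pm B$. Let $\bar\xi$ be the piecewise linear interpolant of $\xi$ at these points. It is convex, and
$$
\xi(x)\le\bar\xi(x)\le\tfrac12\xi(2x)+\eta^2\qquad(|x|\le B). \tag{6.11}
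$$
For $|x|\le\eta$, the upper bound follows from (6.2). Otherwise, take the breakpoint $t$ of the same sign as $x$ with $|x|\le|t|<2|x|$. Convexity and $\xi(0)=0$ give $\bar\xi(x)\le(x/t)\xi(t)\le\xi(2x)/2$.

For a light arc $e$, let $t_e$ be the largest breakpoint with $F_e\xi(t_e)\le q$. Since $F_e\eta^2\le q^{-3}$, we have $t_e\ge\eta$. Call $z$ *feasible* if $\Delta_ez=0$ on heavy arcs and $-B\le\Delta_ez\le t_e$ on light arcs.

The vector $u^{(2)}/2$ is feasible. Only the upper bounds need checking. If $x=\Delta_eu^{(2)}/2>\eta$, there is a breakpoint $t\in[x,2x)$. By (6.9), $F_e\xi(t)\le q$, and hence $x\le t\le t_e$.

On $[-B,t_e]$, define $\psi_e(x)=y_ex+F_e\bar\xi(x)$. Round each slope of $\psi_e$ down to a multiple of $\eta$, keeping the value $0$ at $0$. The resulting function $\tilde\psi_e$ is convex and differs from $\psi_e$ by at most $2R\eta$.

Let $z^{(2)}$ minimize $\sum_{e\text{ light}}\tilde\psi_e(\Delta_ez)$ over feasible $z$. By (6.5) and (6.11),
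$$
\begin{aligned}
G(z^{(2)})&\le\sum_{e\text{ light}}\psi_e(\Delta_ez^{(2)})\\
&\le\sum_{e\text{ light}}\psi_e(\Delta_eu^{(2)}/2)+4mR\eta\\
&\le\tfrac12G(u^{(2)})+mq^{-3}+4mR\eta\\
&\le\tfrac12G(u^{(2)})+q^{-2}.
\end{aligned} \tag{6.12}
$$

**Step 5: computing the second candidate.** On a light arc, $|y_e|\le q^4$. The slopes of $F_e\bar\xi$ lie in $[-q^7,0]$ to the left of zero, and in $[0,q/\eta]$ on $[0,t_e]$. In units of $\eta$, all breakpoints and rounded slopes are therefore integers of size $O(q^{12})$. There are $O(\log q)$ pieces per arc, and rounding by binary search builds the problem in $O(m\log^2q)$ operations.

Work in these units, and expand $\tilde\psi_e$ about a breakpoint where it is smallest. This writes it as a constant plus terms $\kappa(\pm x-l)_+$, with integers $\kappa>0$ and $l$. Each feasibility constraint is a term of the same form with $\kappa=\infty$ and $l\ge0$.

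Introduce one arc per term, parallel or opposite to $e$ according to the sign, with capacity $\kappa$ and cost $l$. Linear programming duality gives
$$
\min_z\sum_a\kappa_a(\Delta_az-l_a)_+=-\min\Big\{\sum_al_ax_a:\ x\text{ a circulation},\ 0\le x\le\kappa\Big\}.
$$

Arcs of infinite capacity have nonnegative cost. Some optimal circulation is therefore a sum of cycles that each use a finite-capacity arc. Replace every infinite capacity by one plus the sum of the finite ones. That circulation stays optimal and does not saturate the modified arcs. By complementary slackness, every optimal $z$ of the modified problem is feasible, and hence optimal for the original problem.

Compute an optimal circulation. Its residual graph has no negative cycle. The distances in it from a new source, joined to all nodes at zero cost, satisfy complementary slackness and so give an optimal $z$.

All data are bounded by $q^{O(1)}$. We may subdivide parallel arcs and add isolated vertices so that there are at least $m$ vertices. If $R\le m^{O(1)}$, then (B2) and (B3) apply and cost $m\log^{O(1)}m$.

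**Step 6: conclusion.** Return the candidate with the smaller value of $G$. By (6.8), (6.10) and (6.12), this value is at most
$$
\tfrac23G(z^{(1)})+\tfrac13G(z^{(2)})\le-\frac D6+q^{-2}\le-\frac D7,
$$
where the last inequality uses $D\ge25/q$. ∎

### 6.3 Proof of Lemma 3.1

Let $b_i$ be the total weight of the terms with winner $i$. In the first three models, create one node of weight $c_s$ per likelihood term, with an arc of coefficient $a_{sj}$ to each item it involves. For MAP estimation in any model, the $n$ prior terms share a single node of weight $n(\alpha-1)$, joined to all items.

For a ranking of length $k$, number the positions from last to first. Its choice sets are then the position intervals $[1,r]$ for $2\le r\le k$. The binary expansion of $r$ partitions $[1,r]$ into at most $1+\log_2k$ dyadic blocks.

Create a node of weight zero for each block used, joined to its items. Create a node for each $r$, weighted by the count of the ranking and joined to its blocks. All coefficients are $1$. Each position lies in at most $1+\log_2k$ blocks, so there are $O(k\log k)$ arcs, and the depth is $2$.

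Every internal node reaches an item, and the items involved in a term lie in one component. Hence (S) implies weak connectivity. ∎

### 6.4 Proof of Lemma 4.1

Write $P_s(j)=a_{sj}e^{w_j}/\sum_ka_{sk}e^{w_k}$ and $P_s(S)=\sum_{j\in S}P_s(j)$. Consider a gap of width $x\ge K$ between consecutive scores, and let $S$ be the set of items below it. The derivative of $f$ with respect to raising all scores above the gap is
$$
\sum_s c_s\big(\mathbf 1\{i_s\in S\}-P_s(S)\big),
$$
where the sum is over terms involving an item outside $S$. Each such term has $P_s(S)\le n\vartheta e^{-x}$. By (S), the derivative is at least $c_{\min}-Cn\vartheta e^{-x}\ge0$.

Narrowing the gap to $K$ therefore does not increase $f$, and it leaves the other gaps unchanged. Doing this for each wide gap gives $f(\Pi(w))\le f(w)$.

The scores of $\Pi(w)$ span an interval of length at most $nK$. So $f^*$ is the infimum of $f$ over $[0,nK]^n$, where it is attained. Shifting this minimizer by $\min_i\Pi(w)_i$ proves the second claim. ∎

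### 6.5 Proof of Theorem 4.2

In this proof, $s$ ranges over the likelihood terms only, whose weights are integers. The Hessian $H$ of $-\rho$ at $w^*$ satisfies
$$
x^\top Hx=\sum_{i<j}\sum_sc_sP_s(i)P_s(j)(x_i-x_j)^2+\beta\sum_ie^{w_i^*}x_i^2, \tag{6.13}
$$
with $P_s$ evaluated at $w^*$.

Summing the stationarity equations over a nonempty set $S$ gives
$$
(\alpha-1)|S|=\sum_sc_s\big(P_s(S)-\mathbf 1\{i_s\in S\}\big)+\beta\sum_{i\in S}e^{w_i^*}.
$$
Rounding each $P_s(S)$ to the nearer of $0$ and $1$ makes the first sum an integer. Since $\min\{p,1-p\}\le2p(1-p)$,
$$
\tau\le2\sum_sc_sP_s(S)(1-P_s(S))+\beta\sum_{i\in S}e^{w_i^*}\le2\,\mathbf 1_S^\top H\mathbf 1_S .
$$

Given $x\in\mathbb R^n$, put $x_0=0$ and sort $x_0,\dots,x_n$. Let $t_1,\dots,t_n\ge0$ be the consecutive gaps. Let $S_k$ be the side of the $k$-th gap that does not contain the index $0$. Each $(x_i-x_j)^2$ is at least the sum of $t_k^2$ over the gaps separating $i$ and $j$. Also $\sum_kt_k\ge\|x\|_\infty$. Hence
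$$
x^\top Hx\ge\sum_kt_k^2\,\mathbf 1_{S_k}^\top H\mathbf 1_{S_k}\ge\frac{\tau}{2n}\|x\|_\infty^2 .
$$

Within $\ell_\infty$ distance $1/8$ of $w^*$, every coefficient in (6.13) is at least $e^{-1/2}>1/2$ times its value at $w^*$. By Taylor's formula,
$$
\rho(w^*)-\rho(w^*+x)\ge\frac{\tau\delta^2}{8n}\qquad\text{when }\|x\|_\infty=\delta.
$$
By concavity, the same bound holds when $\|x\|_\infty>\delta$.

The initial gap is at most $f(0)\le C\log(n\vartheta)$. By Theorem 4.1, the gap after $t$ iterations is at most $e^{-t/14}C\log(n\vartheta)$. This is below $\tau\delta^2/(8n)$ for the stated $t$. ∎

### 6.6 Proof of Theorem 4.3

Let $o$ be the source, $d$ the sink, and $\nu^*$ the maximum flow value. We may assume that $d$ is reachable from $o$. Delete loops and all vertices that lie on no walk from $o$ to $d$.

For each remaining arc $(i,j)$, record one win of $j$ over $i$. Add a chain $d=v_0,v_1,\dots,v_m=o$ with new interior items, in which $v_r$ beats $v_{r-1}$ exactly $4m$ times. The directed graph from losers to winners is strongly connected, so (S) holds.

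Let $\sigma(x)=1/(1+e^{-x})$. If $j$ beats $i$ in $c$ comparisons, send the flow $c\,\sigma(w_i-w_j)$ from $i$ to $j$. The partial derivative of $f$ at an item is its outflow minus its inflow. At the minimizer $w^*$, every link of the chain therefore carries the same amount $\nu$, and the original arcs carry a feasible flow of value $\nu\le\nu^*\le m$.

From $4m\,\sigma(w^*_{v_{r-1}}-w^*_{v_r})\le m$ we get $w^*_{v_r}-w^*_{v_{r-1}}\ge\log3$. Thus $w_o^*-w_d^*\ge m$.

For $\lambda\in(w_d^*,w_o^*)$, the original vertices with scores above $\lambda$ form a cut. Its capacity minus $\nu$ is the sum of $\sigma(-|w_i^*-w_j^*|)$ over the arcs crossing it in either direction. Integrating over $\lambda$ gives
$$
m(\nu^*-\nu)\le\sum_{(i,j)}|w_i^*-w_j^*|\,e^{-|w_i^*-w_j^*|}\le m/e .
$$

Finally, let $\hat\nu=4m\,\sigma(w_{v_0}-w_{v_1})$. The gap $f(w)-f^*$ is the sum of the Bregman divergences of the terms of $f$, taken at $w^*$. The term for the first link has second derivative at most $m$ in the score difference, so its divergence is at least $(\hat\nu-\nu)^2/(2m)$.

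If the gap is at most $1/(200m)$, then $|\hat\nu-\nu^*|\le1/10+1/e<1/2$. Hence $\nu^*$ is the integer nearest to $\hat\nu$. ∎
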